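\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\law}{\operatorname{Law}}

\title{Generative Stochastic Networks Proved Stationary\\ by Two Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem on Generative Stochastic Networks (GSNs), due to Bengio, Thibodeau-Laufer, Alain and Yosinski. The theorem states that two conditions on the first step of a Markov chain, with visible state $X_t$ and latent state $H_t$, make the data distribution its stationary visible marginal. Each condition allows one entry of the pair $(X_0,H_0)$ to be replaced by its successor without changing the law of the pair. That law is therefore a fixed point of the transition operator, and every conclusion follows. The analysis of the latent chain around which the original proof is built is not needed. The proof relies on no earlier result and requires no densities.
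\end{abstract}

\section{Introduction}

A denoising auto-encoder becomes a generative model when corruption and reconstruction are applied in turn \citep{Bengio2013}. GSNs \citep{Bengio2014} extend this construction with a latent state that persists from one step to the next. They are justified by Theorem~2 of that paper, which gives conditions for the resulting chain to sample from the data distribution. We call it the {\em GSN theorem}. It is the main result of the paper, whose Theorems 1 and 3 are taken from earlier work, and it reappears as Theorem~3 of the journal version \citep{Alain2016}.

Short arguments are known when the latent state has no memory, i.e., when $H_{t+1}$ is drawn from $X_t$ alone. An exactly trained chain is then a Gibbs sampler, as observed by \citet{Bengio2013} and in Proposition~1 of \citet{Alain2016}. \citet{Bachman2015} call such models Simple GSNs, and note that the restriction spares them some complications of the original proofs. \citet[Proposition~1]{Lamb2017} analyze a memoryless chain by following the joint law through successive half-steps. These arguments do not treat the dependence of $H_{t+1}$ on $H_t$. Does that dependence really call for a longer proof?

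This paper shows that it does not, through the following contributions:

{\bf 1 -- Intuition: } In Section~\ref{sec:intuition} we trace the length of the original proof to one choice, that of running the recursion on $H_t$ alone.

{\bf 2 -- Short proof: } We prove all three conclusions of the GSN theorem in a few lines, on arbitrary measurable spaces (Section~\ref{sec:proof}).

{\bf 3 -- Scope: } The original statement speaks of ``the'' stationary distribution. We determine exactly when its last conclusion holds for every stationary distribution (Section~\ref{sec:unique}).

{\bf 4 -- Consistency: } On finite state spaces, we recover the consistency of learned GSNs without using a perturbation bound (Section~\ref{sec:consistency}).

\section{Marginalizing too early}
\label{sec:intuition}

The proof of \citet{Bengio2014} reaches stationarity in six steps:
\begin{enumerate}
\item It integrates out $X_0$ to show that $H_0$ and $H_1$ have the same law.
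\item It shows, by six equalities between densities, that $(X_0,H_0)$ and $(X_1,H_1)$ have the same law.
\item It deduces that $P(X_0|H_0)$ is the reconstruction distribution.
\item Using step 3, it integrates out $X_t$ to show that $P(H_{t+1}|H_t)$ is the same at $t=0$ as at later times.
\item It concludes by recursion that all the $H_t$ have the same law.
\item It puts $X_t$ back to recover the joint laws.
\end{enumerate}
The difficulty being overcome is that $X_0$ comes from the data, whereas each later $X_t$ is generated from $H_t$. Once the visible variable is integrated out, the first transition looks different from the others, and one has to prove that it is not.

This difficulty is created by the marginalization. {\em The pair $(X_t,H_t)$ is updated by the same rule at every step, including the first, wherever $X_0$ came from.} If we keep the pair together, step 2 is enough to start the recursion. Steps 1, 4 and 6 disappear, and step 3 becomes a by-product on which nothing depends. Step 2 itself needs no calculation, because each of its two hypotheses compares conditionals given {\em the same} random variable, and so is already an equality of joint laws.

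The ingredients deserve their credit. Equation~\eqref{eq:swap} below is step 2 of \citet{Bengio2014} with the densities removed, and \citet{Alain2016} describe the common law of the pairs as the idea behind the theorem. Checking invariance one update at a time is the classical principle behind hybrid samplers \citep{Tierney1994}, and the argument of \citet{Lamb2017} is its closest use in this setting. Our contribution is to show that these ingredients alone prove the whole theorem.

\section{Stationarity of Generative Stochastic Networks}

\subsection{The chain and its transition operator}

The visible and latent variables take values in arbitrary measurable spaces. A GSN is specified by two probability kernels, an encoder $f$ and a reconstruction distribution $g$. The chain starts from a pair $(X_0,H_0)$, where $X_0$ follows the data distribution, and continues with
\[
H_{t+1}\sim f(\,\cdot\,|H_t,X_t),\qquad X_{t+1}\sim g(\,\cdot\,|H_{t+1}).
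\]
Its transition operator $T$ sends a distribution $\nu$ on pairs to
\[
(T\nu)(dx,dh)=g(dx|h)\int f(dh|h',x')\,\nu(dx',dh').
\]
A distribution $\pi$ is {\em stationary} if $T\pi=\pi$. The phrase {\em the stationary distribution of the chain} may mean either the only such $\pi$ or the limit of $\law(X_t,H_t)$ as $t\to\infty$. We allow both meanings.

Conditionals have their usual definition: $P(V|U)=k$ means that the law of $(U,V)$ is $P(U\in du)\,k(dv|u)$. Two conditionals are equal when one kernel serves for both. When densities exist, $k(dv|u)=p(v|u)\,dv$, which gives the notation of the original statement. As always, a conditional is determined only up to null sets.

\subsection{Substituting one variable at a time}
\label{sec:proof}

The four hypotheses and three conclusions below are those of the GSN theorem, in their original order.

\begin{theorem}[\citealp{Bengio2014}, Theorem 2]
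\label{thm:gsn}
{\bf If} the chain $(X_t,H_t)_{t\ge 0}$ satisfies
\begin{itemize}
\item[(a)] $P(X_t|H_t)=g$ for all $t\ge 1$,
\item[(b)] $P(H_{t+1}|H_t,X_t)=f$ for all $t\ge 0$,
\item[(c)] $P(H_0|X_0)=P(H_1|X_0)$,
\item[(d)] $P(X_1|H_1)=P(X_0|H_1)$,
\end{itemize}
{\bf then}
\begin{itemize}
\item[(i)] $P(X_0|H_0)=g$,
\item[(ii)] $\law(X_t,H_t)=\law(X_0,H_0)$ for all $t\ge0$,
\item[(iii)] $\law(X_0,H_0)$ is stationary, and the stationary distribution $\pi$ of the chain has visible marginal $\pi_X=\law(X_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mu_t=\law(X_t,H_t)$. By (b) and (a), $\mu_{t+1}=T\mu_t$ for all $t\ge0$. A joint law is determined by the law of one variable and the conditional of the other given it. Applying this with $X_0$ and then with $H_1$ as the conditioning variable,
\begin{equation}
\label{eq:swap}
\law(X_0,H_0)\overset{\text{(c)}}{=}\law(X_0,H_1)\overset{\text{(d)}}{=}\law(X_1,H_1).
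\end{equation}
The last pair has conditional $g$ by (a), hence so does the first, which is (i). Equation~\eqref{eq:swap} also says that $\mu_0=T\mu_0$, so $\mu_t=T^t\mu_0=\mu_0$, which is (ii). Thus $\mu_0$ is both a fixed point of $T$ and the limit of the $\mu_t$. Under either meaning $\pi=\mu_0$, which gives (iii).
\end{proof}

The original statement assumes that a stationary distribution exists, whereas here one is exhibited. Since no densities appear, the proof also applies directly to an encoder given as a deterministic function of $X_t$, $H_t$ and independent noise, which need not have a density.

Note that the proof never asks $f$ to be a Gibbs update, and it need not be one. For example, let the $X_t$ be independent fair bits, let $H_0$ be uniform on $\mathbb{Z}/3\mathbb{Z}$ and independent of them, and put $H_{t+1}=H_t+1$. Hypotheses (a)--(d) hold. A Gibbs sampler for $\mu_0$ would draw each $H_t$ afresh, while this latent chain is periodic and not reversible.

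\subsection{Chains with several stationary distributions}
\label{sec:unique}

One might try to read (iii) as a claim about an arbitrary fixed point of $T$. Theorem~\ref{thm:gsn} settles that reading too. Since $\mu_0$ is always a fixed point, {\em every stationary distribution has visible marginal $\law(X_0)$ if and only if all stationary distributions have the same visible marginal}. The conclusion therefore holds whenever $\pi_X$ is unambiguous.

Hypotheses (a)--(d) do not by themselves remove the ambiguity. Let $X_0$ be uniform on $\{0,1\}^2$ and let $H_0$ be its first bit. Let $H_{t+1}$ be the first bit of $X_t$, and let $X_{t+1}$ consist of $H_{t+1}$ followed by a fresh fair bit. Then (a) and (b) hold by construction, and (c) holds because $H_1=H_0$. Given $H_1=h$, both $X_0$ and $X_1$ are uniform on $\{(h,0),(h,1)\}$, so (d) holds. Yet the distribution with $H=0$ and $X$ uniform on $\{(0,0),(0,1)\}$ is stationary, and its visible marginal is not $\law(X_0)$. No proof can therefore extend (iii) to arbitrary fixed points.

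\subsection{Learned transition operators}
\label{sec:consistency}

A trained model only approximates kernels that satisfy Theorem~\ref{thm:gsn}. \citet{Bengio2014} handle this for finite irreducible chains by quoting a bound of \citet{Schweitzer1968}. That bound also gives a rate of convergence. For consistency alone, a standard compactness argument is enough.

\begin{corollary}
{\bf If} the state spaces are finite, the chain defined by $(f,g)$ satisfies (a)--(d) and has only one stationary distribution, {\bf and} the kernels $(f_n,g_n)$ converge entrywise to $(f,g)$, {\bf then} any stationary distributions $\pi_n$ of the chains defined by $(f_n,g_n)$ converge to $\law(X_0,H_0)$. In particular, their visible marginals converge to the data distribution.
\end{corollary}

\begin{proof}
The transition matrices $T_n$ have entries $g_n(x|h)f_n(h|h',x')$, so $T_n\to T$. Passing to the limit in $T_n\pi_n=\pi_n$ shows that every subsequential limit of $(\pi_n)$ is a fixed point of $T$. By Theorem~\ref{thm:gsn} and uniqueness, it equals $\mu_0$. Since the probability simplex is compact, $\pi_n\to\mu_0$.
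\end{proof}

\section{Conclusion}

We have proved the GSN theorem by treating the visible and latent variables as a single state throughout. The condition on the initial latent state lets $H_1$ stand in for $H_0$, and the condition on the reconstruction lets $X_1$ stand in for $X_0$. These two substitutions amount to one step of the chain, so that step preserves the initial law. Memory in the latent state, which separates GSNs from denoising auto-encoders, requires no additional argument.

\end{document}
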